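# The Chaotic Window of a Generalized Markov Chain with a Random Selection Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaotic probability rests on the thesis that some sources reveal a set of measures while concealing the function that selects among them. We determine where this thesis holds for a natural class of sources. The alphabet is finite, probabilities are bounded away from zero, and the selection function is a table on the last $L\sim\lambda\log n$ outcomes, with entries drawn independently from the transition sets of a generalized Markov chain.

Let $h$ be the entropy rate of the averaged chain. From $n$ outcomes the selection function can be predicted if $\lambda<1/h$. Unless all the sets are singletons, it cannot if $\lambda>1/h$. A closed transition set, convex or not, can be estimated if $\lambda<\lambda_k$ and cannot if $\lambda>\lambda_k$. Here $k$ is the number of moments needed to determine the set, and $\lambda_k$ is given by the Rényi entropy rate of order $k$ of the averaged chain. One estimator, which is not told $L$, reaches this threshold.

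The window between the two thresholds is nonempty unless the set is infinite and the averaged chain is uniform. Inside it, a nontrivial selection function has superlinear Kolmogorov complexity, and the earlier universal estimators see only the averaged chain. For finite sets of at least two measures on a binary alphabet, we also find the optimal error exponent in the window.

**Keywords:** Imprecise Probabilities, Chaotic Probabilities, Church Place Selection Rules, Random Environment, Rényi Entropy, Phase Transition

## 1 Introduction

### 1.1 When Is a Source Chaotic?

A chaotic probability model describes a time series by a set of measures, from which an unknown selection function $F$ picks the law of each outcome [6] [7]. In the conditional version of Rêgo 2007 [13] there is one set $\mathcal M(y)$ for each string $y$ of $K$ previous outcomes, and the model is read as a generalized Markov chain.

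The sets are meant to be objective features of the source. This requires $F$ to have intermediate complexity. If $F$ is too simple it can be learned, and an ordinary stochastic process is the better model. If $F$ is too complex, the data no longer determine the sets. We call the range in between the *chaotic window*.

The existing estimation theorems do not locate this window. The universal estimators of [13] [14] assume that an approximation of $F$ has Kolmogorov complexity at most a small multiple of the sample size $n$. But then a mixture of all candidate functions predicts almost as well as that approximation, since its excess logarithmic loss is at most the description length.

We find both edges of the window when $F$ is a random table on the last $L\sim\lambda\log n$ outcomes and all probabilities are bounded away from zero. Let $h$ and $H_k$ be the Shannon and Rényi entropy rates of the averaged chain. The window for $\mathcal M(y)$ is
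$$\frac1h<\lambda<\lambda_k=\frac{k}{(k-1)H_k},$$
where $k$ is the number of moments needed to determine $\mathcal M(y)$. For an infinite set $k=\infty$ and the upper edge is $1/H_\infty$. We do not treat the edges themselves.

For example, let each of the $2^L$ entries of a binary table be $1/3$ or $2/3$ with equal chances, and write $2^L=n^a$. For $1<a<4/3$ the set $\{1/3,2/3\}$ can be recovered from the data. Yet at all but a vanishing fraction of the times, the entire past says nothing about which measure comes next.

### 1.2 Previous Work and Overview

The consistency theorems of Fierens and Fine 2003 [6] and Rêgo 2007 [13] construct, for a given family of selection rules, a source which that family cannot resolve and another family can. They do not show that $F$ is unlearnable. De Cooman and De Bock 2022 [4] show that interval forecasts cannot always be replaced by computable precise ones. Their result concerns infinite sequences and convex sets.

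Our source is a random walk in a random environment on the de Bruijn graph. Adelman and Enriquez 2004 [1] recover moments of an environment from one infinite trajectory on an infinite group, by sorting steps according to the history of the current site. We use their selection rules. Vandermeulen and Scott 2019 [18] determine how many grouped observations identify a finite mixture, and the number $2s$ below is the one in their work.

The constants $\lambda_k$ govern $k$-fold repeats in a *fixed* mixing source, as shown by Pittel 1985 [12] and Szpankowski 1993 [17]. Those results do not apply to our source, whose memory is as long as the repeated words. Our main technical task is to show that its repeats nevertheless obey the exponents of the averaged chain.

Gagie 2009 [8] uses the absence of repeats to bound entropy estimation from below. Han et al. 2018 [9] estimate entropy rates under reversibility and mixing assumptions, and Skorski 2026 [16] studies the cost of learning a whole binary table. For independent data, Kong and Valiant 2018 [10] show that predictability can be measured before prediction is possible.

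Section 2 defines the source and equips it with renewals. Section 3 counts repeats and derives the lower edge. Section 4 presents the estimator, and Section 5 proves its optimality. Section 6 gives examples and a single source that stays in the window forever. Section 7 concludes.

## 2 From Model to Data

### 2.1 Random Selection Functions

Let $\mathcal X$ be an alphabet of $\xi\ge2$ symbols and $\mathcal P$ the set of probability measures on it. Put $d(\mu,\mu')=\max_z|\mu(z)-\mu'(z)|$, and let $d_H$ be the associated Hausdorff distance. Logarithms are natural.

Fix $K\ge1$. A *weighting* $\pi=(\pi_y)_{y\in\mathcal X^K}$ is a family of Borel probability measures on $\mathcal P$. It defines the conditional chaotic model $\mathcal M(y)=\operatorname{supp}\pi_y$, and every model with nonempty closed sets arises in this way. We call $\pi$ *precise* if all these sets are singletons. As in Theorem 3.6 of [13], we assume throughout that the true weighting satisfies
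$$\nu(z)\ge p>0\qquad\text{for all } y,\ \nu\in\mathcal M(y),\ z\in\mathcal X. \tag{1}$$

**Definition 2.1:** For each word $w$ with $K\le|w|\le L$, draw independently a *label* $\omega_w$ from $\pi_y$, where $y$ consists of the last $K$ symbols of $w$. The *context* $c_t$ is the word formed by the last $\min(t,L)$ symbols of $x^t$. The *random selection function of memory $L$* is $F(x^t)=\omega_{c_t}$.

The first $K$ outcomes have an arbitrary law, independent of the table $\omega$. Afterwards $X_{t+1}$ is drawn from $F(X^t)$. We write $P_\omega$ for the law given the table and $P_\pi$ for the joint law of table and data.

We let $n\to\infty$ with $L/\log n\to\lambda\in(0,\infty)$. *With high probability* (w.h.p.) means with $P_\pi$-probability $1-O(L^{-2})$, uniformly in the initial law. By Markov's inequality, such an event has $P_\omega$-probability at least $1-1/L$ outside a set of tables of probability $O(1/L)$. The letters $c,C$ denote positive constants independent of $n$.

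The *record* of a context is the list of symbols that have followed its visits so far. For a word $v$, the *moment* of order $|v|$ is
$$m_y(v)=\int\prod_i\nu(v_i)\,\pi_y(d\nu).$$
Since the labels are independent,
$$P_\pi(x^n)=P(x^K)\prod_y\ \prod_{w\text{ ending in }y}m_y(\text{record of }w). \tag{2}$$
Hence, if the current context ends in $y$ and has record $v$, the next symbol has conditional law
$$q_{y,v}(z)=m_y(vz)/m_y(v)\ \ge p. \tag{3}$$
At a first visit this is the mean $q_y$ of $\pi_y$, and the label itself has conditional law $\pi_y$.

### 2.2 The Mean Chain

Let $Q$ be the stationary chain of order $K$ with transitions $q_y$, and let $h>0$ be its entropy rate. Only the first $K$ factors of $Q(w\mid u)$ depend on the past $u$, so
$$C^{-1}Q(w)\le Q(w\mid u)\le C\,Q(w). \tag{4}$$

Put $\ell=\lceil L^{2/3}\rceil$. Let $e^{-\psi(\theta)}$ be the Perron root of the matrix on $\mathcal X^K$ obtained by raising the nonzero transition probabilities of $Q$ to the power $\theta$. We use the following standard facts; see [5, Section 3.1] for the tilting.

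- The function $\psi$ is analytic and concave, with $\psi(0)=-\log\xi$, $\psi(1)=0$ and $\psi'(1)=h$.
- There is a stationary chain $Q_\theta$ of order $K$ with positive transitions such that $Q_\theta(w)$ equals $Q(w)^\theta e^{|w|\psi(\theta)}$ up to constant factors. Its entropy rate is $\theta\psi'(\theta)-\psi(\theta)>0$.
- With probability $1-o(1)$, from any initial state, all subwords $v$ of a $Q_\theta$-sample of length $O(L)$ satisfy
$$\big|\log Q(v)+|v|\psi'(\theta)\big|\le\ell. \tag{5}$$
This follows from Hoeffding's inequality for finite Markov chains and a union bound.

The Rényi entropy rate is $H_\theta=\psi(\theta)/(\theta-1)$. By the second fact, $\psi(\theta)/\theta$ increases strictly to a limit $H_\infty$, and $\max_{|w|=L}Q(w)=e^{-H_\infty L+o(L)}$. By concavity, $\psi'$ decreases to $H_\infty$. For integers $k\ge2$ define
$$\lambda_k=\frac{k}{\psi(k)},\qquad \lambda_\infty=\frac1{H_\infty},\qquad \gamma_k=\min_{1\le\theta\le k}\big(\theta-\lambda\psi(\theta)\big).$$
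Then
$$\lambda_2>\lambda_3>\cdots\downarrow\lambda_\infty\ge 1/h .$$
The last inequality is an equality exactly when $\psi$ is linear, that is, when $Q$ is uniform. The exponent $\gamma_k$ has the sign of $\lambda_k-\lambda$, and $\gamma_k<1$ exactly when $\lambda>1/h$.

### 2.3 Simulation with Renewals

We now show that the source can be simulated so that it often restarts from a word whose law does not depend on the table.

Let $A$ be the set of $w\in\mathcal X^L$ all of whose subwords $v$ satisfy $Q(v)\ge e^{-h|v|-\ell}$. By (5), $Q_\theta(A)\to1$ for each $\theta\ge1$. Define a law on words of length $L+2$ by
$$\varrho(awz)=\frac{Q(w)}{\xi^2Q(A)},\qquad a,z\in\mathcal X,\ w\in A,$$
and put $\eta=\exp(-L^{4/5})$.

**Theorem 2.2: (Minorization)** *There is $T=O(L)$ such that, with probability at least $1-e^{-cL^2}$, the table has the following property. For every $u\in\mathcal X^L$, $w\in A$ and $a,z\in\mathcal X$,*
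$$P_\omega(\text{the next $T$ symbols end in }awz\mid\text{the context is }u)\ge\eta\,\varrho(awz). \tag{6}$$

**Proof:** We use a truncated second moment, as for directed polymers [3]. Markers written into the paths will provide $L^2$ independent attempts.

Choose an integer $b$ with $(1-p)^{b-2}\le e^{-h}$. Put $S=bL$, $T=S+L+1$ and $r=\lceil L^{3/4}\rceil$. Fix $u,a,w,z$. Consider paths $x=u\sigma wz$, where $\sigma$ occupies positions $1,\dots,S$ and $\sigma_S=a$. Let $g_t$ be the word formed by the $L$ symbols preceding position $t$.

*Step 1: markers.* Choose $O(1)$ disjoint intervals of length $\ell$ in $[1,S-1]$, called slots. The first starts at $1$, the last ends at $S-1$, and consecutive slots start at most $L/2$ apart. A position in $[1,T]$ is *forced* if it lies in a slot, equals $S$, or is among the last $r+1$. Otherwise it is *free*. There are $O(r)$ forced positions. For each free $t$, the word $g_t$ covers a whole slot.

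A *template* assigns a word, called a marker, to each slot. It defines a law $\Lambda$ for $\sigma$: copy the forced symbols and draw the free ones with the transitions of $Q$. We claim that there are $L^2$ templates for each of which, with $\Lambda$-probability at least $1/2$:

(i) the only occurrences in $x$ of markers of any of the templates are those of the template in use, each in its own slot;

(ii) for every interval $I\subset[1,S]$, the product of the $Q$-transition probabilities at the free positions of $I$ is at most $e^{-h|I|+C\ell}$.

Property (ii) has probability $1-o(1)$ for every template. Indeed, (4) and (5) apply to each of the $O(1)$ free stretches, and only $O(\ell)$ positions of $[1,S]$ are forced.

For (i), choose all markers independently and uniformly. A marker of another template occurs at a given place with probability $\xi^{-\ell}$. If a marker of the template in use recurs at a shift $j\ne0$, then $x_t=x_{t+j}$ throughout its slot. Each equation determines a random symbol from an earlier or a nonrandom one: it determines $x_t$ if $j<0$ or $t+j\ge S$, and $x_{t+j}$ otherwise. At least $\ell/2$ distinct symbols are so determined. Given the preceding symbols, each takes a specified value with probability at most $1-p$. The recurrence therefore has probability at most $(1-p)^{\ell/2}$.

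The sum of these bounds over all templates, markers and places is $o(1)$. Some choice of markers thus satisfies the claim.

*Step 2: first moment.* For each template, let $\Gamma$ be the set of $\sigma$ that follow it and satisfy (i) and (ii). Put
$$W(\sigma)=\prod_{t\text{ free}}\omega_{g_t}(x_t),\qquad Z=\sum_{\sigma\in\Gamma}W(\sigma).$$
By (i), the word $g_t$ at a free position determines both the template and $t$. So no product uses a label twice, and the $L^2$ variables $Z$ are independent. Let $w^\circ$ consist of the first $L-r$ symbols of $w$. By (4),
$$EZ=\sum_{\sigma\in\Gamma}\Lambda(\sigma)\,Q(w^\circ\mid u\sigma)\ge c\,Q(w^\circ).$$

*Step 3: second moment.* Fix $\sigma\in\Gamma$, and use primes for a second path of the same template. For $\sigma'\in\Gamma$, labels are shared only at equal positions. Hence
$$E[W(\sigma)W(\sigma')]=EW(\sigma)\prod_{t\text{ free}}\kappa_t(x'_t\mid g'_t).$$
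Here, for $g$ ending in $y$, the law $\kappa_t(\cdot\mid g)$ is $q_y$ if $g\ne g_t$, and $q_{y,x_t}$ if $g=g_t$. Let $P'$ generate $\sigma'$ by copying forced symbols and using $\kappa_t$ at free positions. Then
$$E[W(\sigma)Z]\le EW(\sigma)\,E'U,\qquad U=\prod_{t>S\text{ free}}\kappa_t(x_t\mid g'_t).$$

Let $G$ be the length of the longest common suffix of $\sigma$ and $\sigma'$, capped at $L$. We have $g'_{S+i}\ne g_{S+i}$ for $1\le i\le L-G$. By (4), $U$ is at most $C$ times the $Q$-probability of the first $L-\max(G,r)$ symbols of $w$. Using (4) again and $w\in A$,
$$U\le CQ(w^\circ)\ \text{ if }G\le r,\qquad U\le CQ(w^\circ)\,e^{h(G-r)+\ell}\ \text{ if }G>r. \tag{7}$$

For an interval $I\subset[1,S]$, let $D_I$ be the event that $x'_t=x_t$ and $g'_t\ne g_t$ for all $t\in I$. After the first $K$ positions of $I$, each free match on $D_I$ costs the corresponding $Q$-transition probability of $x$. So (1) and (ii) give $P'(D_I)\le e^{-h|I|+C\ell}$.

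Suppose $G\ge j$ and $D_{(S-j,S]}$ fails. Then $g'_t=g_t$ for some $t\in(S-L,S]$, and there are two cases.

- The paths agree on $[1,S-L]$. This has probability at most $(1-p)^{(b-2)L}\le e^{-hL}$.
- They first disagree at some $t_0\le S-L$. Let $t\in(t_0,S]$ be least with $g'_t=g_t$. Then $t-L>t_0$, and $D_{[t-L,t-1]}$ holds.

A union bound gives $P'(G\ge j)\le e^{-hj+C\ell}$ for $j\le L$. Together with (7), this yields
$$E'U\le CQ(w^\circ)\big(1+Le^{-hr+C\ell}\big)\le CQ(w^\circ).$$
Therefore $EZ^2\le C(EZ)^2$.

*Step 4: conclusion.* By the Paley–Zygmund inequality, $Z\ge EZ/2$ with probability at least $c$. Except with probability $(1-c)^{L^2}$, this happens for some template. The left side of (6) is then at least $p^{O(r)}cQ(w^\circ)$, which exceeds $\eta\varrho(awz)$. A union bound over at most $\xi^{2L+2}$ choices of $u,a,w,z$ finishes the proof. ∎

Call a table *good* if (6) holds. For a good table we use the splitting of Nummelin 1978 [11] to generate the outcomes after time $L$ in blocks of length $T$:

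- Toss a coin with success probability $\eta$.
- On success, draw $awz$ from $\varrho$ and draw the block from its conditional law given that ending. We say that $awz$ is *planted*.
- On failure, draw the block from the residual law, which is nonnegative by (6).

The law of the data is unchanged. The coin and the planted word are independent of the table and of earlier blocks.

A *renewal* is the time $L$ or the end of a successful block. Put $\tau=T\lceil L^2/\eta\rceil=n^{o(1)}$. Except with probability $ne^{-L^2}$,
$$\text{every }t\in[L,n]\text{ has a renewal in }[t-\tau,t]. \tag{8}$$

The context at a renewal has a law bounded by $CQ$, independently of the labels of length $L$. For a planted word this follows from the definition of $\varrho$. At time $L$ it follows by averaging over the shorter labels.

## 3 From Data to Model

### 3.1 Subsequence Analysis

A causal selection rule decides from $x^t$ whether to select $x_{t+1}$. We use three kinds.

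- The rule $\varphi_w$ selects when $c_t=w$. Under $P_\omega$ each selected symbol has conditional law $\omega_w$.
- The rule $\varphi_{y,v}$ selects when $t\ge L$ and $c_t$ ends in $y$ and has record $v$. Under $P_\pi$ the law is $q_{y,v}$.
- The rule $\chi_{i,y,z}$, for $i\ge K$, looks at the last $i$ symbols when $t>i$. It selects if they end in $y$, they have occurred exactly once before, that occurrence was followed by $z$, and the last $i+1$ symbols have not occurred before. Under $P_\pi$ the law is $q_y$ for $i<L$, because the context is new. For $i=L$ it is $q_{y,z}$.

Put $\epsilon_j=(\log n)^2/\sqrt j$ and $R=\lceil\exp\sqrt{\log n}\,\rceil$.

**Lemma 3.1: (Faithfulness)** *Consider $n^{O(1)}$ rules, each selecting symbols with a fixed conditional law under $P_\pi$ or under $P_\omega$. W.h.p., for every rule and every $j$ up to the number of terms it selects, the relative frequency of the first $j$ terms is within $\epsilon_j$ of that law.*

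**Proof:** By the Azuma–Hoeffding inequality, each rule and each $j\le n$ contribute at most $2\xi\exp(-2\log^4n)$ to the failure probability. ∎

### 3.2 Recurrence of Contexts

Let $N_k$ be the number of times $t\in[L,n)$ at which the current context has already been visited at least $k-1$ times. By (3), only these steps involve moments of order $k$ or more.

**Theorem 3.2: (Recurrence)** *Fix $k\ge2$. Each of the following holds w.h.p.*

*(a) $N_k\le n^{\gamma_k+o(1)}$ if $\lambda\le\lambda_k$, and $N_k=0$ if $\lambda>\lambda_k$.*

*(b) If $\lambda<\lambda_k$, each $\varphi_{y,v}$ with $|v|<k$ selects at least $n^c$ terms. If also $\lambda>1/h$, it selects at least $n^{\gamma_k-o(1)}$ terms.*

*(c) If $\lambda<\lambda_2$, each $\chi_{L,y,z}$ selects at least $n^c$ terms.*

*(d) If $\lambda<\lambda_\infty$, some context is visited at least $n^c$ times.*

*(e) If $\lambda<1/h$, at most $n^{1-c}$ distinct contexts are visited.*

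**Proof:** We continue the process beyond time $n$ and restrict all expectations to the event that the table is good and (8) holds.

(a) Let $\theta$ attain the minimum in $\gamma_k$. Call $w\in\mathcal X^L$ *heavy* if $nQ(w)>1$, and *light* otherwise. Since $1\le\theta\le k$,
$$\sum_{w\text{ heavy}}nQ(w)+\sum_{w\text{ light}}(nQ(w))^k\le\Sigma:=\sum_w(nQ(w))^\theta=n^{\gamma_k+o(1)}. \tag{9}$$

For a renewal $t$, call all times in $[t,t+4\tau]$ *spoiled* if the contexts in this interval include a heavy word or a repetition. Averaged over the table, a walk moves like $Q$ until its first repetition.

Under $Q$, the contexts at two given times coincide with probability at most $C\max_wQ(w)$. Indeed, coincidence forces the later context to be a word determined by the symbols that precede it, and (4) applies. The expected number of spoiled times up to $n$ is therefore at most
$$n^{o(1)}\Big(\Sigma+n\max_wQ(w)\Big). \tag{10}$$

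Since $(j-k+1)^+\le\binom jk$, the count $N_k$ is at most the number of spoiled times plus the number of $k$-sets of unspoiled times with a common context. By (8), the times in such a set are more than $3\tau$ apart. They therefore lie within $\tau$ steps after renewals that are more than $2\tau$ apart. The $k$ walks of $\tau$ steps from these renewals have no repetitions, contain only light words, and share a context. Call this event $\mathcal E$. One tuple of renewals accounts for at most $\tau+1$ sets.

Fix one of the at most $n^k$ tuples of possible renewal times. Each walk ends before the block producing the next renewal of the tuple begins. So the probability that these times are renewals and $\mathcal E$ holds is at most $C^k$ times the probability of $\mathcal E$ for $k$ walks that start from $Q$ and are independent given the table.

We bound the latter probability by a tree-graph argument in the manner of [2]. Expose the walks in order, stopping each when it reaches a context that has already appeared. Every exposed step uses a new label. Hence the exposed pieces are initial parts of independent stationary $Q$-chains $Y_1,\dots,Y_k$ of $\tau$ steps. Join two chains if they share a light context. On $\mathcal E$ the first walk is fully exposed and each later one stops on an earlier one, so this graph is connected.

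Given a chain $Y$, an independent chain is joined to it with probability at most
$$\Delta(Y)=(\tau+1)\sum_{t=0}^{\tau}Q(c_t(Y))\,\mathbf 1\{c_t(Y)\text{ is light}\}.$$
Root a spanning tree at a chain with largest $\Delta$, and integrate out the leaves one at a time. Each contributes at most the root's value of $\Delta$. (This is a crude form of Sidorenko's comparison of trees with stars [15].) There are $k^{k-1}$ rooted trees. By Jensen's inequality, the graph is connected with probability at most
$$k^{k-1}E\,\Delta(Y)^{k-1}\le k^{k-1}(\tau+1)^{2k-2}\sum_{w\text{ light}}Q(w)^k .$$

By (9), the bound (10) thus holds for $EN_k$ as well. If $\lambda\le\lambda_k$, then $\gamma_k\ge0$ and $n\max_wQ(w)\le\max(1,\Sigma)$. If $\lambda>\lambda_k$, then also $\lambda>\lambda_\infty$, and (10) is $O(n^{-c})$. Markov's inequality gives (a).

(b) Selection counts can only grow with time. Passing to an initial segment of length $\lfloor e^{L/\lambda'}\rfloor$, with $\lambda'>\lambda$, we may assume $1/h<\lambda<\lambda_k$. The minimizing $\theta$ then satisfies
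$$\lambda\psi'(\theta)\ge1,\qquad (k-\theta)(1-\lambda\psi'(\theta))=0. \tag{11}$$

Let $B$ be the set of $w\in A$ that end in $y$ and satisfy $|\log Q(w)+L\psi'(\theta)|\le\ell$. By (5), $Q_\theta(B)\ge c$. Hence $|B|\ge n^{\lambda(\theta\psi'(\theta)-\psi(\theta))-o(1)}$.

Divide the blocks into $k$ consecutive periods of equal size, discarding a remainder. In one period, any given $awz$ with $w\in B$ is planted with probability at least $\zeta=n^{1-\lambda\psi'(\theta)-o(1)}$. By (11),
$$|B|\zeta^k\ge n^{\gamma_k-o(1)}.$$
The planting events for different $w$ are negatively correlated and independent of earlier periods. Fix $a,z$ and a set $V\subset B$ determined by earlier periods. By Chebyshev's inequality, except with probability $4/(\zeta|V|)$,
$$awz\text{ is planted in this period for at least }\zeta|V|/2\text{ words }w\in V. \tag{12}$$

It suffices to treat $|v|=k-1$, since a rule selects at least as often for a prefix of $v$ as for $v$. Let $V_0=B$. Let $V_j$ be the set of $w\in B$ whose record after period $j$ begins with $v_1\cdots v_j$.

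Consider the rule $\varphi_{y,v_1\cdots v_j}$ restricted to contexts in $B$. By (12), it has selected at least $\zeta|V_j|/2$ terms by the end of period $j+1$, each at a different context. If $j<k-1$, then (3) and Lemma 3.1 show that at least a fraction $p/2$ of its terms equal $v_{j+1}$. So $|V_{j+1}|\ge p\zeta|V_j|/4$. By induction, $\varphi_{y,v}$ selects at least $c|B|\zeta^k$ terms, and every failure probability is $O(n^{-c})$.

(c) Pass to an initial segment for which $\lambda_3<\lambda<\lambda_2$. By (a), no context is visited three times in it. Take $k=2$ above and two symbols $a\ne a'$. Applying (12) twice gives $n^c$ words $w\in B$ such that $awz$ is planted in the first period and $a'wz$ in the second. These are the only two visits to $w$, so $\chi_{L,y,z}$ selects at the second.

(d) Choose $\theta\ge1$ with $\lambda\psi'(\theta)<1$. By (5), some $w\in A$ has $Q(w)=n^{-\lambda\psi'(\theta)+o(1)}$. The number of blocks planting a given $awz$ is binomial with mean $n^{1-\lambda\psi'(\theta)-o(1)}$.

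(e) Choose $\delta>0$ with $\lambda(h+\delta)<1$. Call $w$ rare if $Q(w)<e^{-(h+\delta)L}$. For $\theta$ slightly below $1$, the rare words have total $Q$-mass at most
$$e^{-(1-\theta)(h+\delta)L}\sum_wQ(w)^\theta\le e^{-cL}.$$
Redefine spoiled times with "rare" in place of "heavy". The argument for (10) shows that w.h.p. at most $n^{1-c}$ times are spoiled. By (8), all other times from $L$ on use words that are not rare, and there are at most $e^{(h+\delta)L}$ such words. ∎

### 3.3 Prediction and Conditional Homogeneity

The lower edge of the window now follows.

**Theorem 3.3: (Lower Edge)**

*(a) Let $\lambda<1/h$. W.h.p., at all but $o(n)$ times, the relative frequency of the record of $c_t$ is within $o(1)$ of $F(X^t)$.*

*(b) Let $\lambda>1/h$. W.h.p., at all but $n^{\gamma_2+o(1)}=o(n)$ times, the conditional law of $F(X^t)$ given $X^t$ is exactly $\pi_y$, where $y$ is the current state. If $\pi$ is not precise, there is $c>0$ such that, for large $n$, every forecaster $f:\mathcal X^*\to\mathcal P$ has*
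$$E\,\frac1n\sum_{K\le t<n}d\big(f(X^t),F(X^t)\big)\ge c .$$
*The forecaster may depend on $\pi$, $L$ and $n$.*

*(c) Let $\lambda>1/h$, $\alpha,\epsilon>0$ and $\beta<2\alpha\epsilon^2$. Let $\Psi$ be a family of at most $e^{\beta n}$ causal rules, chosen without seeing the table. W.h.p., whenever a rule in $\Psi$ selects at least $\alpha n$ terms in state $y$, their relative frequency is within $\epsilon+o(1)$ of $q_y$.*

**Remark 3.4:** The universal family $\Psi_U$ of [13, Theorem 4.1] and its length requirement satisfy (c). Beyond the lower edge, that estimator therefore sees only the mean chain.

Its complexity hypothesis also fails there. If $\pi$ is not precise and $\epsilon$ is small, a fixed table is uniformly $\epsilon$-close to $\omega$ with probability at most $e^{-c\xi^L}$. Counting programs shows that w.h.p. every such approximation has Kolmogorov complexity at least $c\xi^L=n^{\lambda\log\xi+o(1)}$. Here $\lambda\log\xi\ge\lambda h>1$.

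**Proof:** (a) By Theorem 3.2(e), the current record is shorter than $R$ at no more than $Rn^{1-c}=o(n)$ times. At the other times, apply Lemma 3.1 to the rules $\varphi_w$.

(b) All but $N_2$ steps are first visits, so the first claim is Theorem 3.2(a). Choose $y$ for which $\mathcal M(y)$ is not a singleton. At a first visit in state $y$, the conditional expected error is at least $\min_\mu\int d(\mu,\nu)\pi_y(d\nu)>0$. The state is $y$ with probability at least $p^K$ at each time $t\ge2K$, and $EN_2=o(n)$.

(c) Apply the Azuma–Hoeffding inequality under $P_\pi$. Except with probability $2\xi^{K+1}ne^{(\beta-2\alpha\epsilon^2)n}$, all these frequencies are within $\epsilon$ of the corresponding averages of the laws (3). At most $N_2=o(n)$ of those laws differ from $q_y$. ∎

## 4 A Universal Estimator

The upper edge depends on how many moments are needed to determine a set.

**Definition 4.1:** The *determination order* $k_y$ is the least $k$ such that every probability measure on $\mathcal P$ with the same moments of order at most $k$ as $\pi_y$ has support $\mathcal M(y)$. If there is no such $k$, put $k_y=\infty$.

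We always have $k_y\ge2$, since the interior point $q_y$ is the mean both of a point mass and of a two-point measure.

If $\mathcal M(y)$ is infinite then $k_y=\infty$. Indeed, by Carathéodory's theorem, any finite list of moments is matched by a measure on a finite subset of $\mathcal M(y)$.

If $\mathcal M(y)=\{\nu_1,\dots,\nu_s\}$ then $k_y\le2s$, as in [18]. The integral of $\prod_i\|\nu-\nu_i\|_2^2$ confines the support to $\mathcal M(y)$. The integrals of the products with one factor omitted force mass at each point.

The estimator $\hat{\mathcal M}(y)$ uses only $K$ and the data. It has three steps.

1. *Find the memory.* Let $\hat L$ be the least $i\ge K$ for which two rules $\chi_{i,y,z}$ and $\chi_{i,y,z'}$ each select at least $R$ terms and have frequencies more than $2\epsilon_R$ apart. If there is none, let $\hat\pi_y$ be the point mass at the relative frequency of the symbols following $y$, output its support, and stop. Otherwise use contexts of length $\hat L$ below.

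2. *Fit the moments.* Let $j_v$ and $f_v$ be the number and relative frequency of the terms selected by $\varphi_{y,v}$. Choose a finitely supported probability measure $\hat\pi_y$, with as few atoms as possible, whose moments satisfy
$$|\hat m_y(vz)-f_v(z)\,\hat m_y(v)|\le\epsilon_{j_v} \tag{13}$$
for all $z$ and all $v$ with $|v|\le\log n$ and $j_v\ge1$. If none exists, choose it arbitrarily. Call its support $\mathcal M_1(y)$.

3. *Check against long records.* If some record has length at least $R^2$, let $\mathcal M_2(y)$ be the set of relative frequencies of the records of length at least $R$ of contexts ending in $y$. Output $\mathcal M_2(y)$ if it is defined, nonempty, and more than $1/\log n$ from $\mathcal M_1(y)$ in $d_H$. Otherwise output $\mathcal M_1(y)$.

The next theorem states that this procedure recovers each set itself, and not merely its convex hull.

**Theorem 4.2: (Visibility)**

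*(a) If $\lambda<\lambda_{k_y}$, then for every $\delta>0$, w.h.p. $d_H(\hat{\mathcal M}(y),\mathcal M(y))\le\delta$.*

*(b) If $2\le k<\infty$ and $1/h<\lambda<\lambda_k$, then w.h.p. all moments of $\hat\pi_y$ of order at most $k$ are within $n^{-\gamma_k/2+o(1)}$ of those of $\pi_y$.*

**Proof:** We work on the events of Lemma 3.1 and Theorem 3.2.

Suppose first that $\pi$ is precise. Every symbol following $y$ then has law $q_y$, so Step 1 finds no $i$. By (1), each state occurs at least $cn$ times w.h.p., and both claims follow.

*The memory.* Now suppose that some $\pi_y$ is not a point mass. The laws $q_{y,z}$, $z\in\mathcal X$, are not all equal. Otherwise they would equal their average $q_y$, and each $\nu(z)$ would have variance zero under $\pi_y$. Since $\lambda<\lambda_2$, Theorem 3.2(c) shows that $i=L$ passes the test of Step 1. No $i<L$ passes, because the two rules compared have the same law. Hence $\hat L=L$.

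*The moments.* The true moments satisfy (13). So a finitely supported solution exists, and for $j_v\ge1$,
$$|\hat m_y(vz)-m_y(vz)|\le2\epsilon_{j_v}+|\hat m_y(v)-m_y(v)|.$$
Induction and Theorem 3.2(b) prove (b). They also show that the errors up to order $k$ are $O(n^{-c})$ whenever $\lambda<\lambda_k$.

Suppose $\mathcal M(y)$ has $s<\infty$ points and $\lambda<\lambda_{k_y}$. Then $\hat\pi_y$ has at most $s$ atoms. Consider any sequence of measures with at most $s$ atoms whose moments up to order $k_y$ tend to those of $\pi_y$. Along a subsequence the atoms and weights converge. The limit has support $\mathcal M(y)$ by Definition 4.1, so the limiting atoms are the $s$ points of $\mathcal M(y)$. It follows that $d_H(\mathcal M_1(y),\mathcal M(y))=o(1)$.

*The long records.* Suppose the record of $w$ has length $j\ge R$. By Lemma 3.1, each context reachable from $w$ in one step has a record of length at least $pj/2$. Put $i=K+\lceil3\log_2L\rceil$, so that $(p/2)^iR^2\ge R$. If $j\ge R^2$, then every context beginning with the last $L-i$ symbols of $w$ has a record of length at least $R$. At least $L^3$ of these contexts end in $y$.

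Cover $\mathcal M(y)$ by finitely many balls of radius $\delta/4$ centered in it. Each has $\pi_y$-mass at least some $c>0$. Except with probability $C\xi^L(1-c)^{L^3}$, for every prefix of length $L-i$, each ball contains the label of a context that has this prefix and ends in $y$.

Every point of $\mathcal M_2(y)$ is within $\epsilon_R$ of the label of its context. Hence, whenever $\mathcal M_2(y)$ is defined,
$$d_H(\mathcal M_2(y),\mathcal M(y))\le\delta/2+\epsilon_R. \tag{14}$$
If $\mathcal M(y)$ is finite, we can use singletons in place of balls, and the bound becomes $\epsilon_R$.

*Conclusion.* If $\mathcal M_2(y)$ is defined, the output is within $1/\log n$ of it, and (14) gives (a). If it is not defined, Theorem 3.2(d) gives $\lambda\ge\lambda_\infty$. Then $k_y<\infty$, the set $\mathcal M(y)$ is finite, and the output $\mathcal M_1(y)$ is within $o(1)$ of it. ∎

## 5 Optimality of the Estimator

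We now show that no method, whether or not it uses selection rules, goes beyond the threshold of Theorem 4.2. Call two weightings *indistinguishable* if, for the same $L$ and initial law, the total variation distance between their laws of $X^n$ tends to zero.

**Theorem 5.1: (Upper Edge)** *If $2\le k<\infty$ and $\lambda>\lambda_k$, then $\pi$ is indistinguishable from every weighting with the same moments of order less than $k$.*

*Consequently, if $\lambda>\lambda_{k_y}$, then $\pi$ is indistinguishable from a weighting $\pi'$ with $\operatorname{supp}\pi'_y\ne\mathcal M(y)$. No estimator of this set is consistent under both, even if it is told $L$.*

**Remark 5.2:** For $\lambda_{k+1}<\lambda<\lambda_k$, Theorems 4.2(b) and 5.1 say that the sample determines the moments of order at most $k$ and nothing else about $\pi$. For $\lambda>\lambda_2$ the source is indistinguishable from its mean chain.

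The competitor $\pi'$ is not required to satisfy (1). It can be chosen to do so, for some $p>0$, if $\mathcal M(y)$ is infinite or $\xi=2$. See the construction after Definition 4.1 and the proof of Theorem 5.3.

**Proof:** By (2), the two laws agree on every sequence with $N_k=0$. Their distance is thus at most $P_\pi(N_k>0)$, which tends to zero by Theorem 3.2(a).

For the second claim, choose a finite $k\le k_y$ with $\lambda>\lambda_k$. By Definition 4.1, some measure with a different support shares the moments of $\pi_y$ of order less than $k$. Replace $\pi_y$ by it. ∎

For binary outcomes we can also determine the best possible accuracy in the window.

**Theorem 5.3: (Optimal Error)** *Let $\xi=2$ and let $\mathcal M(y)$ have $s<\infty$ points. Then $k_y=2s$. Suppose $s\ge2$ and $1/h<\lambda<\lambda_{2s}$, and put $\gamma=\gamma_{2s-1}$.*

*(a) W.h.p. $d_H(\hat{\mathcal M}(y),\mathcal M(y))\le n^{-\gamma/2+o(1)}$.*

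*(b) For each $\delta>0$ there is a sequence of weightings $\pi^{(n)}\to\pi$, indistinguishable from $\pi$, whose sets at $y$ have $s$ points and lie at distance at least $cn^{-\gamma/2-\delta}$ from $\mathcal M(y)$.*

**Proof:** Identify $\mathcal P$ with $[0,1]$ and write $\pi_y=\sum_i\alpha_i\delta_{\nu_i}$. Consider the map
$$\Phi:(\alpha_i,\nu_i)_{i\le s}\longmapsto\Big(\sum_i\alpha_i\nu_i^{\,j}\Big)_{0\le j\le2s-1}.$$
Its Jacobian at $\pi_y$ is nonsingular, because a polynomial of degree less than $2s$ with $s$ double roots vanishes. So $\Phi$ is a local diffeomorphism.

We can therefore put a small mass at a new interior point and adjust the other atoms and weights to restore all moments up to order $2s-1$. Hence $k_y=2s$.

(a) By the proof of Theorem 4.2, $\hat\pi_y$ has $s$ atoms, which are close to the $\nu_i$. Its weights are close to the $\alpha_i$, by the Vandermonde system for the moments of orders $0,\dots,s-1$. The local inverse of $\Phi$ is Lipschitz, so Theorem 4.2(b) gives the stated bound for $\mathcal M_1(y)$. By (14) for finite sets, Step 3 outputs $\mathcal M_1(y)$.

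(b) Obtain $\pi^{(n)}_y$ by adding $t_n=n^{-\gamma/2-\delta}$ to the last coordinate of $\Phi$ and inverting. Leave the other states unchanged. Atoms and weights move by $O(t_n)$. Conversely, if the atoms move by at most $u$, the Vandermonde system shows that the weights, and hence the last moment, move by $O(u)$. So some atom moves by at least $ct_n$.

Put $k=2s-1$. Enlarge the observations as follows. At the $k$-th visit to a context ending in $y$, reveal the index $i$ of its label before the next symbol is drawn. The conditional law of this index is proportional to $\alpha_i$ times a product of $k-1$ symbol probabilities. Its relative entropy between the two weightings is thus $O(t_n^2)$. The same bound holds for each subsequent symbol at that context. All other symbols have identical conditional laws, by (3).

Stop observing before the running count $N_k$ exceeds $n^{\gamma+\delta}$. By the chain rule, the stopped laws have relative entropy $O(n^{\gamma+\delta}t_n^2)=O(n^{-\delta})$. Under $\pi$, stopping occurs before time $n$ with probability $o(1)$, by Theorem 3.2(a). Pinsker's inequality finishes the proof. ∎

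## 6 Interpretation as a Generalized Markov Chain

Rêgo [13] describes a generalized Markov chain as memoryless, although its selection function uses the remote past. Inside the window this description has an exact meaning. At all but $o(n)$ times, the past informs us about the next measure only through the present state $y$. Still, the whole set $\mathcal M(y)$ can be read from the sample. The two facts are compatible because the information about the set sits on subsequences of density zero.

Return to the binary example, where every $\pi_y$ is uniform on $\{1/3,2/3\}$ and $2^L=n^a$. Here $\psi(\theta)=(\theta-1)\log2$, and the theorems give:

| Size of the table | What the sample reveals |
|---|---|
| $a<1$ | the set, and $F$ at almost all times |
| $1<a<4/3$ | the set, with optimal error $n^{a-3/2+o(1)}$, but not $F$ |
| $4/3<a<3/2$ | exactly three moments |
| $3/2<a<2$ | exactly two moments |
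| $a>2$ | nothing that separates it from a fair coin |

For $a>4/3$ the source cannot be told from one with measures $1/4,1/2,3/4$ and weights $2/9,5/9,2/9$.

For a second binary example, let every $\pi_y$ have mean $3/4$ and infinite support inside $(0,1)$, such as a Cantor set. The window is then approximately $1.78<\lambda<3.48$, whatever the shape of the support.

A fixed table is eventually learned. A source whose memory grows slowly can remain in the window forever.

**Theorem 6.1: (A Permanently Chaotic Source)** *Let $1/h<\lambda<\min_y\lambda_{k_y}$. Divide time into consecutive epochs of lengths $\lceil e^{L/\lambda}\rceil$, $L=K+1,K+2,\dots$. In epoch $L$, use an independent random selection function of memory $L$, started from the preceding $K$ outcomes. For almost every resulting $F$, almost surely:*

*(a) the estimator of Section 4, applied to the last completed epoch and the $K$ outcomes before it, converges to $\mathcal M(y)$ for every $y$;*

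*(b) for every $y$ and every computable causal rule that selects terms in state $y$ with positive lower density, the relative frequency of those terms converges to $q_y$.*

**Proof:** The failure probabilities $O(L^{-2})$ are summable and uniform in the initial law. Theorem 4.2 and the Borel–Cantelli lemma give (a).

In the same way, Theorem 3.2(a) shows that the fraction of steps in epoch $L$ that are not first visits tends to zero. The epoch lengths grow geometrically, so these steps have density zero. The strong law for bounded martingale differences, applied to each of countably many rules, gives (b).

Both statements hold almost surely under the joint law. By Fubini's theorem they hold for almost every $F$. ∎

## 7 Conclusions and Future Work

For random selection functions of logarithmic memory, with probabilities bounded away from zero, intermediate complexity is an explicit interval. Its lower edge is set by the Shannon entropy of the mean chain. Its upper edge is set by a Rényi entropy whose order is the number of moments needed to determine the set. Inside the interval, the set of measures is an estimable feature of the source and the selection function is not.

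The results concern random tables, and give no guarantee for every selection function of memory $L$. We have not treated the critical values of $\lambda$, nor models with zero probabilities, where the source may become trapped in a cycle. The optimal error is established only for finite sets on a binary alphabet.

Our rules use the whole past, as in [13]. It would be interesting to find the thresholds for the narrower rules of Fierens and Fine, which see only the outcomes that follow a given state.
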